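# Collinear Paths Govern the Worst-Case Stability of Sparse MIMO Channel Estimation on Redundant Angle Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*— Grid-based estimators of millimeter-wave multiple-input multiple-output (MIMO) channels use a redundant dictionary, but the coherence guarantee of Lee, Gil, and Lee forces the redundancy to disappear as the number of paths $L$ grows. We show that the relevant quantity is the number of collinear paths. Consider uniform linear arrays with $N_{\rm T}$ and $N_{\rm R}$ antennas, full unitary training, and $G$ angles per array that are equispaced in cosine. Let $\rho=G/\min(N_{\rm T},N_{\rm R})$, and suppose that the paths lie on the grid with at most $d$ on any line. If both arrays have at least $K=Cd\rho\ln^{\kappa}(2d\rho)$ antennas, where $C$ and $\kappa$ are constants, then the active columns of the dictionary have smallest singular value at least $e^{-K}$, whatever the value of $L$. A pursuit algorithm then identifies all paths whenever every gain exceeds a constant times $e^K\sqrt{\ln G}$ times the noise level. For equal arrays, $d\ge2$, $\rho$ bounded away from one, and large $d\rho$, we construct channels showing that no estimator can improve the exponent by more than its logarithmic factor and a constant. For large arrays and paths with distinct departure angles and distinct arrival angles, there is a sharp threshold at $G=N_{\rm T}+N_{\rm R}$. At any fixed relative margin below it, the required signal-to-noise ratio is bounded independently of $L$. At any fixed relative margin above it, the worst-case requirement is exponential in $L$.**

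***Index Terms*— Channel estimation, integer points on curves, lower bounds, millimeter wave communication, redundant dictionary, super-resolution.**

## I. Introduction

Millimeter-wave channels consist of a few paths, each described by a gain, an angle of departure (AoD), and an angle of arrival (AoA). Lee, Gil, and Lee [1] estimate such channels by orthogonal matching pursuit (OMP) on a $G\times G$ grid of angles that are equispaced in cosine. Their simulations show a large benefit from taking $G$ well above the array size.

Their error bound covers a much smaller range. It relies on identifying the support, and it uses the coherence method of [2], [3], which requires $\mu<1/(2L-1)$ for a dictionary of coherence $\mu$. For two arrays of $N$ antennas this means $G/N\le1+O(1/L)$. For example, [1, Example 1] allows $G\le38$ when $N=32$ and $L=3$, whereas the simulations use $G=180$. We ask how far a guarantee of this kind can be extended.

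With a single array, a dependence on $L$ is unavoidable. The conditioning of a chain of sources spaced more closely than the beamwidth deteriorates exponentially in its length [4]–[6]. In two dimensions, stability is known for separated sources [7], [8] and for separated clusters [9]. The geometric bounds of W. Li [10] decay exponentially in the number of sources in a neighborhood, or in the number of lines needed to cover them. A dense chain must be treated as a single neighborhood, so these bounds degrade with its length even if no three of its points are collinear. Diab and Batenkov [11] describe the influence of geometry on a fixed cluster that shrinks to a point; see also [12].

The closest idea to ours is due to Cohen [13], in work on fractal uncertainty principles. He constructs a trigonometric multiplier that removes all of a support except one line, using a bound on the number of torsion points on a curve. That argument concerns exact vanishing of Fourier coefficients. Estimation in noise also requires a bound on the size of the multiplier that is uniform in $G$ and $L$. We follow his strategy of reducing to lines, and we obtain such a bound from integer determinants and from the count of integer points on curves in [14], [15].

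Our results are the following. The guarantees assume full unitary training, as does the upper-bound analysis in [1].

- **Conditioning.** If at most $d$ support points lie on any line in one of finitely many directions, and the arrays are large enough in terms of $d$ and $\rho$, then the smallest singular value is at least $\exp(-Cd\rho\ln^\kappa(2d\rho))$. No separation or bound on the cluster size is assumed.
- **Estimation.** Under the same assumptions and a condition on the smallest gain, a pursuit algorithm identifies the support and returns the least squares (LS) estimate on it. For fixed $d$ and $\rho$, an iteration costs $O(G^2\ln G)$ operations, with a very large constant.
- **Lower bounds.** The set of directions is sharp, up to an arbitrarily small margin. For equal arrays, $d\ge2$, $\rho$ bounded away from one, and large $d\rho$, the exponent $d\rho$ is sharp up to logarithmic factors, for every estimator.
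- **Distinct angles.** For large arrays and paths with distinct AoDs and distinct AoAs, the threshold is $G=N_{\rm T}+N_{\rm R}$. For equal arrays and such paths, unmodified OMP has an $L$-independent guarantee when $G<5N/4$.

Section II gives the model. Section III proves the conditioning bound, and Section IV develops the estimator. Section V contains the lower bounds, Section VI treats distinct angles, and Section VII concludes.

*Notations:* $\mathbf\Psi_S$ is the submatrix of $\mathbf\Psi$ with columns in $S$, and $\sigma_{\min}(\mathbf\Psi_S)=\min_{\|\mathbf x\|_2=1}\|\mathbf\Psi_S\mathbf x\|_2$. The smallest nonzero magnitude in $\mathbf x$ is $|\mathbf x|_{\min}$, and $|\mathbf x|$ is the vector of magnitudes. We write $\omega(u)=e^{-j2\pi u}$ and $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. The unit impulse at the origin is $\boldsymbol\delta_0$. Cyclic correlation is $(\mathbf f\star\mathbf x)(p)=\sum_s\mathbf f(s-p)\mathbf x(s)$, with indices modulo $G$. The spectrum of a function $F$ on $\mathbb R^2$ is the support of $\hat F(\xi)=\int F(X)\omega(\xi\cdot X)\,dX$, understood as a distribution.

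## II. System Model

### A. Signal Model

The transmitter and receiver have half-wavelength uniform linear arrays with $N_1=N_{\rm T}$ and $N_2=N_{\rm R}$ antennas. As in [1], the angles satisfy $\cos\varphi_g=2(g-1)/G-1$ for $1\le g\le G$, where $G\ge\max(N_1,N_2)$. Put

$$N=\min(N_1,N_2),\qquad \rho=G/N.$$

We label the AoD/AoA pair $(g_1,g_2)$ by the point $s=(G-g_1,\,g_2-1)$ of $\Gamma=\{0,\dots,G-1\}^2$. Up to a phase in each row, the dictionary of [1] is

$$\mathbf\Psi(a,s)=\frac{\omega(a\cdot s/G)}{\sqrt{N_1N_2}},\qquad a\in\mathcal A=\{0,\dots,N_1-1\}\times\{0,\dots,N_2-1\}.\tag{1}$$

With full unitary training, the received pilots are equivalent to

$$\mathbf z=\mathbf h+\mathbf n,\qquad \mathbf h=\mathbf\Psi\mathbf x+\mathbf e,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I).\tag{2}$$

Here $\mathbf h$ is the vectorized channel, $\mathbf x$ has $L$ nonzero entries, $\mathbf e$ is a deterministic quantization error, and $\sigma^2$ is the ratio of noise power to pilot power. The sum of squared errors (SSE) of an estimate is $\|\mathbf h-\hat{\mathbf h}\|_2^2$.

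The columns of $\mathbf\Psi$ have unit norm, and $\mathbf\Psi\mathbf\Psi^H=(G^2/N_1N_2)\mathbf I$. Hence

$$\mathbf\Pi=\frac{N_1N_2}{G^2}\mathbf\Psi^H\mathbf\Psi$$

is an orthogonal projector, and $\|\mathbf\Pi\mathbf x\|_2\le\|\mathbf\Psi\mathbf x\|_2$. We call a linear combination of the rows of $\mathbf\Psi$ a *filter*. Cyclic shifts of filters are filters, so every filter satisfies

$$\mathbf f\star(\mathbf\Pi\mathbf x)=\mathbf f\star\mathbf x.\tag{3}$$

### B. Collinearity of a Support

A *direction* is a pair $v=(v_1,v_2)$ of coprime integers. Define

$$A(v)=\frac{|v_1|N_1+|v_2|N_2}{G}.\tag{4}$$

This is the normalized aperture with which the two arrays observe paths on a line of direction $v$.

Fix a margin $0<\eta<1$. A direction, and any line with that direction, is *unresolved* if $A(v)<1+\eta$. There are finitely many unresolved directions, and they include the two axes.

Let $\mathcal S_d$ be the family of sets $S\subseteq\Gamma$ having at most $d$ points on each unresolved line. Lines are ordinary lines in the plane, without wrap-around. A set in $\mathcal S_d$ can have on the order of $G$ points.

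## III. Analysis on the Conditioning of the Dictionary

We construct filters that isolate one path from all the others. Bounding singular values through such interpolants is standard [6], [10]. The difficulty is to keep their norms independent of $L$.

### A. Polynomial Separation of Grid Points

Let $R\ge9$ be an integer, and put $W=\mathbb Z^2\cap[-R,R]^2$ and $\Lambda=\ln R$. A real polynomial $P(X_1,X_2)$ is *$k$-bounded* if $P(0)=1$, its degree is at most $k$, and the magnitudes of its coefficients sum to at most $R^{2k}$. The product of a $k$-bounded and a $k'$-bounded polynomial is $(k+k')$-bounded.

The first lemma removes on the order of $D^2$ points at a cost of order $D$. Its proof uses maximum-volume selection, as in [16].

*Lemma 1: Let $D\ge1$ be an integer and $M=(D+1)(D+2)/2$. Suppose that $T\subseteq W$ has no point with $s_1=0$, and that no nonzero polynomial of degree at most $D$ vanishes on $T$. Then some $(D+1)$-bounded polynomial vanishes on at least $M/2$ points of $T$.*

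*Proof:* Let $\mathbf m(s)\in\mathbb Z^M$ list the monomials of degree at most $D$ at $s$. Its norm is at most $V=\sqrt M R^D$. By assumption, $T$ contains $M$ points whose vectors are linearly independent. Their determinant is a nonzero integer.

Among these vectors, choose $r=\lceil M/2\rceil$ that span the largest $r$-dimensional volume. Fix a chosen point $s$, and let $\Delta$ be the distance from $\mathbf m(s)$ to the span of the other $r-1$ chosen vectors. By maximality, each of the $M-r$ unchosen vectors is within distance $\Delta$ of that span. Therefore

$$1\le V^{r-1}\Delta^{M-r+1}.$$

Since $r-1\le M-r+1$, we get $\Delta\ge1/V$. Thus there is a polynomial $P_s$ of degree at most $D$ that equals one at $s$, vanishes at the other chosen points, and has a coefficient vector of Euclidean norm at most $V$.

The polynomial

$$1-X_1\sum_{s\ \rm chosen}\frac{P_s(X)}{s_1}$$

equals one at the origin and vanishes at every chosen point. Since $M\le3^D$, the magnitudes of its coefficients sum to at most $1+M^2R^D\le1+(9R)^D\le R^{2D+2}$. □

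Lemma 1 stops being applicable when the remaining points lie on a curve. For that case we use the following refinement of the Bombieri–Pila theorem [14], due to Binyamini, Cluckers, and Novikov [15, Theorem 2, eq. (27)].

*There are absolute constants $c'$ and $\kappa'\ge0$ such that, for every $R\ge2$, an irreducible polynomial in $\mathbb Q[X_1,X_2]$ of degree $q\ge1$ has at most*

$$c'q^2R^{1/q}(\ln R)^{\kappa'}\tag{5}$$

*integer zeros in $[-R,R]^2$.*

The corrigendum to [15] concerns rational points and leaves (5) unchanged.

*Lemma 2: There are absolute constants $R_0$ and $\kappa_0\ge1$ with the following property. Let $R\ge R_0$, $t\ge R$, and $k=\sqrt t\,\Lambda^{\kappa_0}$. If $T\subseteq W\setminus\{0\}$ and $|T|\le t$, then some $k$-bounded polynomial vanishes on all of $T$ outside a union of at most $k$ lines through the origin.*

*Proof:* Suppose that a subset of $W$ lies in the zero set of a nonzero polynomial of degree at most $D$. The polynomial can be chosen rational, and we factor it over $\mathbb Q$. For a factor of degree $q\ge2$, we have $qR^{1/q}\le\Lambda\sqrt R$ if $q\le\Lambda$, and $qR^{1/q}\le3D$ otherwise. The degrees sum to at most $D$. By (5), for large $R_0$, the nonlinear factors account for at most

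$$BD(D+\sqrt R),\qquad B=\Lambda^{\kappa'+2},\tag{6}$$

points. The other points lie on at most $D$ lines.

Put $b=8B\sqrt t$. Set aside the line $X_1=0$ and its points. As long as the number $n$ of remaining points exceeds $b$, perform the following round, with $D=\lceil n/b\rceil\le2n/b$.

Apply Lemma 1 repeatedly, deleting the points it removes, until the rest lie in the zero set of a nonzero polynomial of degree at most $D$. This takes at most $2n/M$ applications. The product of the resulting polynomials is $4b$-bounded, since

$$\frac{2n(D+1)}{M}=\frac{4n}{D+2}\le4b.$$

Then set aside the linear components of the zero set, together with their points. By (6), the number of points left is at most

$$BD(D+\sqrt R)\le n\left(\frac{4Bn}{b^2}+\frac{2B\sqrt R}{b}\right)\le n\left(\frac1{16}+\frac14\right)\le\frac n2.$$

Since $|W|\le9R^2$, there are at most $4\Lambda$ rounds. The number of lines set aside is at most $1+4t/b\le b$.

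At most $b$ points remain at the end. Each is removed by a 1-bounded factor $1-X_i/s_i$ with $s_i\ne0$.

Now consider a set-aside line that misses the origin. If it contains just one point of $T$, remove that point in the same way. If it contains two points of $T$, Cramer's rule gives an equation $u\cdot X=1$ for the line with $\|u\|_\infty\le2R$. The factor $1-u\cdot X$ is 1-bounded and removes the whole line.

The product of all factors is $(16b\Lambda+2b)$-bounded. It is therefore $k$-bounded for $\kappa_0=\kappa'+4$ and large $R_0$. Only the set-aside lines through the origin are left. □

### B. Filter Design

The exponent in our bounds is

$$K=Cd\rho\,\ln^\kappa(2d\rho),\qquad\kappa=2\kappa_0+2,\tag{7}$$

where $C$ depends only on $\eta$ and is fixed in the next proof. When $2R+1\le G$, we also regard $W$ as a set of indices modulo $G$, with complement $W^c$.

*Lemma 3: Suppose that $N\ge K$. There exist an integer $R$, depending only on $(d,\rho,\eta)$ and satisfying $2R+1\le G$, and nonnegative vectors $\boldsymbol\gamma,\boldsymbol\gamma^+$ with*

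$$\|\boldsymbol\gamma\|_1\le1/100,\qquad\|\boldsymbol\gamma^+\|_1\le e^K/2,$$

*for which the following holds. For every $T\subseteq W$ with at most $8d$ points on each unresolved line, there is a filter $\mathbf f_T$ such that*

$$|\mathbf f_T|\le\boldsymbol\gamma^+\ \text{everywhere},\qquad|\mathbf f_T-\boldsymbol\delta_0|\le\boldsymbol\gamma\ \text{on } T\cup\{0\}\cup W^c.\tag{8}$$

*Proof: Step 1 (parameters).* Set

$$J=\lceil C_1d\rho\ln^\kappa(2d\rho)\rceil,\quad R=\lceil2\rho J/\eta\rceil,\quad t=24dR,\quad k=\sqrt t\,\Lambda^{\kappa_0}.$$

For $C_1\ge3$ we have $\Lambda\le C_2(\eta)\ln(C_1)\ln(2d\rho)$, and $k^2\Lambda^2\le72\eta^{-1}d\rho J\Lambda^\kappa$. A sufficiently large $C_1=C_1(\eta)$ therefore gives

$$R\ge\max(R_0,d),\qquad k\ge8d,\qquad J\ge16k\Lambda.\tag{9}$$

Choose $C$ so that $K\ge7J/\eta$. Then $2R+1\le\rho K\le G$.

Horizontal lines are unresolved, so $|T|\le8d(2R+1)\le t$. Apply Lemma 2 to $T\setminus\{0\}$, obtaining a polynomial $P$. Let $T'$ consist of the points of $T\setminus\{0\}$ on the exceptional lines, and discard the lines that miss $T'$. The $i$-th remaining line is the zero set of an integer linear form $\ell_i$ with coefficients of magnitude at most $R$. Each $s\in T'$ lies on exactly one of these lines, whose index we denote by $i(s)$.

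*Step 2 (interpolation on one line).* Write $y=\max(R,\|X\|_\infty)$. For each $s\in T'$ we construct a function $\phi_s$ with $|\phi_s(X)|\le(2y)^k$. It equals one at $s$, and it vanishes at the origin and at the other points of $T'$ on line $i(s)$.

If the line is unresolved, choose a coordinate $X_l$ that is not constant on it, and set

$$\phi_s(X)=\prod_u\frac{X_l-u_l}{s_l-u_l}.$$

The product runs over the required zeros $u$. There are at most $8d\le k$ of them, and the denominators are nonzero integers.

Otherwise the direction $v$ of the line satisfies $A(v)\ge1+\eta$. Write $s=mv$, where $m$ is a nonzero integer, and set

$$\phi_s(X)=\operatorname{sinc}\left(\frac{N_1\operatorname{sgn}(v_1)X_1+N_2\operatorname{sgn}(v_2)X_2}{|v_1|N_1+|v_2|N_2}-m\right).\tag{10}$$

Then $\phi_s(m'v)=\operatorname{sinc}(m'-m)$, so $\phi_s$ vanishes at every other integer point of the line. Its spectrum lies in the box $|\xi_l|\le N_l/(2(1+\eta)G)$, $l=1,2$.

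*Step 3 (combining the lines).* Define

$$Q(X)=1-\sum_{s\in T'}\phi_s(X)\prod_{i\ne i(s)}\frac{\ell_i(X)}{\ell_i(s)}.\tag{11}$$

Clearly $Q(0)=1$. At a point $u\in T'$, the term with $s=u$ equals one, and every other term vanishes through $\phi_s$ or through $\ell_{i(u)}$. Hence $PQ$ vanishes on $T\setminus\{0\}$. Each term of (11) contains at most one function of the form (10), so the bandwidths of different lines do not add.

The denominators in (11) are nonzero integers. Thus $|Q|\le|W|(2y)^k(2Ry)^k\le y^{5k}$. Also $|P|\le y^{3k}$. By (9),

$$|P(X)Q(X)|\le y^{8k}\le(ey/R)^{J/2}.\tag{12}$$

*Step 4 (localization).* Let

$$F(X)=P(X)Q(X)\operatorname{sinc}^J(X_1/R)\operatorname{sinc}^J(X_2/R).$$

On $W$ we have $|F|\le e^{J/2}$. For $y>R$, (12) gives

$$|F(X)|\le(ey/R)^{J/2}\left(\frac R{\pi y}\right)^J\le e^{-J/2}(R/y)^3.\tag{13}$$

Multiplication by a polynomial does not enlarge a spectrum. The spectrum of $F$ therefore lies in the box

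$$|\xi_l|\le\frac{N_l}{2(1+\eta)G}+\frac J{2R}\le\frac{N_l}{2G}\left(\frac1{1+\eta}+\frac\eta2\right)\le\frac{N_l}{2G}.\tag{14}$$

*Step 5 (periodization).* Let $a_0=((N_1-1)/2,(N_2-1)/2)$ and

$$\mathbf f_T(s)=\sum_{u\equiv s\ ({\rm mod}\ G)}F(u)\,\omega(a_0\cdot u/G).$$

By (13) and (14), Poisson summation applies. The coefficient of $\omega(a\cdot s/G)$ in the discrete Fourier expansion of $\mathbf f_T$ is

$$G^{-2}\sum_{u\in\mathbb Z^2}\hat F\big((a_0-a)/G+u\big).$$

By (14), this vanishes unless $a\in\mathcal A$ modulo $G$. Hence $\mathbf f_T$ is a filter.

Finally, define

$$\boldsymbol\gamma(s)=\sum_{u\equiv s,\ u\in\mathbb Z^2\setminus W}e^{-J/2}\big(R/\|u\|_\infty\big)^3,\qquad\boldsymbol\gamma^+=\boldsymbol\gamma+e^{J/2}\mathbf 1_W.$$

These vectors do not depend on $T$, and they satisfy (8). There are $8y$ integer points with $\|u\|_\infty=y$, and $e^{J/2}\ge R^{64}$ by (9). It follows that $\|\boldsymbol\gamma\|_1\le8R^2e^{-J/2}\le1/100$ and $\|\boldsymbol\gamma^+\|_1\le e^J/2\le e^K/2$. □

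For $S\in\mathcal S_d$ and $p\in\Gamma$, define the local support

$$T_p=\{u\in W:(p+u)\bmod G\in S\}.$$

The window $p+W$ meets at most four periodic copies of $\Gamma$. Thus $T_p$ has at most $4d$ points on each unresolved line. Let $\mathbf x$ be supported in $S$, and let $T\supseteq T_p$ satisfy the assumption of Lemma 3. Then (3) and (8) give

$$\big|(\mathbf f_T\star\mathbf\Pi\mathbf x)(p)-\mathbf x(p)\big|\le(\boldsymbol\gamma\star|\mathbf x|)(p).\tag{15}$$

*Theorem 1: Let $K$ be given by (7), and suppose that $N\ge K$. Then every nonempty $S\in\mathcal S_d$ satisfies*

$$\sigma_{\min}(\mathbf\Psi_S)\ge e^{-K}.\tag{16}$$

*Proof:* Use (15) with $T=T_p$ at each $p$. This gives the entrywise inequality

$$|\mathbf x|\le\boldsymbol\gamma^+\star|\mathbf\Pi\mathbf x|+\boldsymbol\gamma\star|\mathbf x|.$$

By Young's inequality, $\|\mathbf x\|_2\le\frac12e^K\|\mathbf\Psi\mathbf x\|_2+\frac1{100}\|\mathbf x\|_2$, which implies (16). □

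## IV. Proposed Sparse Channel Estimation

### A. Local Estimation With an Unknown Support

The filter in (15) depends on the local support, which the receiver does not know. We remove this dependence by comparing candidates in pairs, in the spirit of [17].

Let $\mathcal T$ be the family of subsets of $W$ with at most $4d$ points on each unresolved line. Given a vector $\mathbf u$ and an index $p$, compute

$$\zeta_{T,T'}=(\mathbf f_{T\cup T'}\star\mathbf u)(p),\qquad T,T'\in\mathcal T.$$

Choose $T$ so that the set $\{\zeta_{T,T'}:T'\in\mathcal T\}$ has the smallest diameter, and put $\operatorname{Loc}(\mathbf u)(p)=\zeta_{T,T}$.

*Lemma 4: Suppose that $N\ge K$, $\operatorname{supp}\mathbf x\in\mathcal S_d$, and $\|\mathbf u-\mathbf\Pi\mathbf x\|_\infty\le\tau$. With $\nu=e^K\tau/2$,*

$$\|\operatorname{Loc}(\mathbf u)-\mathbf x\|_\infty\le0.03\|\mathbf x\|_\infty+3\nu.\tag{17}$$

*Proof:* Put $\Delta=0.01\|\mathbf x\|_\infty+\nu$. By (15) and the bound on $\|\boldsymbol\gamma^+\|_1$, every $\zeta_{T_p,T'}$ is within $\Delta$ of $\mathbf x(p)$. The diameter for $T_p$, and hence for the chosen $T$, is at most $2\Delta$. Thus $\zeta_{T,T}$ is within $2\Delta$ of $\zeta_{T,T_p}=\zeta_{T_p,T}$, which is within $\Delta$ of $\mathbf x(p)$. □

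### B. Channel Estimation via Local Pursuit

Algorithm 1 applies the local estimator to the correlations that OMP would use directly.

**Algorithm 1** Local Pursuit Channel Estimator

**Require:** measurement $\mathbf z$, bound $d$, margin $\eta$, and level $\tau$

1. Set $\hat{\mathbf x}=\mathbf 0$ and $\nu=e^K\tau/2$.
2. Compute $\boldsymbol\zeta=\operatorname{Loc}\big(N_1N_2G^{-2}\,\mathbf\Psi^H(\mathbf z-\mathbf\Psi\hat{\mathbf x})\big)$ and $m=\|\boldsymbol\zeta\|_\infty$.
3. If $m<20\nu$, go to step 5.
4. Add $\boldsymbol\zeta(p)$ to $\hat{\mathbf x}(p)$ for every $p$ with $|\boldsymbol\zeta(p)|\ge m/4$. Go to step 2.
5. Return $\hat S=\operatorname{supp}\hat{\mathbf x}$ and the orthogonal projection $\hat{\mathbf h}$ of $\mathbf z$ onto the range of $\mathbf\Psi_{\hat S}$.

Fix $\beta>0$, and let $\tau>0$ be a known number with

$$\tau\ge\sigma\sqrt{(1+\beta)\ln G^2}+\|\mathbf\Psi^H\mathbf e\|_\infty.\tag{18}$$

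Since $\|\mathbf\Psi^H\mathbf e\|_\infty\le\|\mathbf e\|_2$, the level used in [1, Lemma 5] is one valid choice after normalization by the pilot amplitude. Each entry of $\mathbf\Psi^H\mathbf n$ is $\mathcal{CN}(0,\sigma^2)$. By the union bound, with probability at least $1-G^{-2\beta}$,

$$\|\mathbf\Psi^H(\mathbf e+\mathbf n)\|_\infty\le\tau.\tag{19}$$

*Theorem 2: Suppose that $N\ge K$, $S=\operatorname{supp}\mathbf x\in\mathcal S_d$, and*

$$|\mathbf x|_{\min}\ge12e^K\tau.\tag{20}$$

*With probability at least $1-2G^{-2\beta}$, Algorithm 1 stops after $O(\ln(\|\mathbf x\|_\infty/\tau))$ iterations with $\hat S=S$, and*

$$\|\mathbf h-\hat{\mathbf h}\|_2^2\le\|\mathbf e\|_2^2+2\sigma^2(L+\beta\ln G^2).\tag{21}$$

*Proof:* Assume (19). We show by induction that $\hat{\mathbf x}$ remains supported in $S$. Put $E=\|\mathbf x-\hat{\mathbf x}\|_\infty$. By Lemma 4, $\boldsymbol\zeta$ differs from $\mathbf x-\hat{\mathbf x}$ by at most $\epsilon=0.03E+3\nu$ in each entry. In particular, $|m-E|\le\epsilon$.

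If $m\ge20\nu$, then $0.97E\le1.15m$, so $\epsilon<0.19m$. Every updated index has $|\boldsymbol\zeta(p)|>\epsilon$ and therefore belongs to $S$. After the update, the largest error is at most $m/4+\epsilon\le0.44m$. Before it, $E\ge0.81m$. Thus each update multiplies $E$ by at most $0.55$.

The stopping test is met once $E<16\nu$, which gives the iteration bound. Whenever the test is met, $E<23\nu/0.97<24\nu\le|\mathbf x|_{\min}$. Hence $\hat S=S$.

Let $\mathbf P_S$ be the projector onto the range of $\mathbf\Psi_S$, which has dimension $L$ by Theorem 1. The SSE equals $\|(\mathbf I-\mathbf P_S)\mathbf e\|_2^2+\|\mathbf P_S\mathbf n\|_2^2$. Since $\mathbb E\exp(\|\mathbf P_S\mathbf n\|_2^2/(2\sigma^2))=2^L$, Markov's inequality gives (21) outside a further event of probability at most $G^{-2\beta}$. □

Neither the algorithm nor the factor $12e^K$ in (20) depends on $L$. The filters are computed offline. An iteration uses at most $4^{|W|}$ cyclic correlations, so it costs $O(G^2\ln G)$ operations for fixed $(d,\rho,\eta)$. The constant is very large, and the purpose of the algorithm is to establish what is achievable.

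## V. Lower-Bound Analysis

In this section $\mathbf e=\mathbf 0$. The bounds hold even if the estimator knows $L$. They also hold for partial training with orthonormal beams, including the designs of [1], because those observations can be obtained from $\mathbf z$ by projection.

*Lemma 5: Let $|S|=L+1\ge2$. Suppose that a nonzero vector $\mathbf b$ supported in $S$ satisfies*

$$\|\mathbf\Psi\mathbf b\|_2\le\epsilon\|\mathbf b\|_\infty,\qquad0<\epsilon\le1/2.\tag{22}$$

*If $0<\alpha\le\sigma/(4L\epsilon)$, then there are two $L$-path channels supported in $S$, with all nonzero gains at least $\alpha$ in magnitude, such that every estimator misidentifies the support of one of them with probability greater than $1/4$.*

*Proof:* Let $p$ and $p'$ index the largest and second largest magnitudes in $\mathbf b$. The columns have unit norm, so

$$|\mathbf b(p)|-L|\mathbf b(p')|\le\|\mathbf\Psi\mathbf b\|_2\le|\mathbf b(p)|/2.$$

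Scale $\mathbf b$ so that $|\mathbf b(p')|=\alpha$. Then $\|\mathbf b\|_\infty\le2L\alpha$ and $\|\mathbf\Psi\mathbf b\|_2\le\sigma/2$.

Let $\mathbf x(p)=0$, $\mathbf x(p')=-\mathbf b(p')$, and $\mathbf x=2\alpha$ on the rest of $S$. The vectors $\mathbf x$ and $\mathbf x+\mathbf b$ have different supports of size $L$, and their nonzero entries have magnitude at least $\alpha$.

The Kullback–Leibler divergence between the two observation laws is $\|\mathbf\Psi\mathbf b\|_2^2/\sigma^2\le1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. The two error probabilities therefore sum to more than $1/2$. □

We use two constructions. The first places a standard one-dimensional example (compare [4], [5]) on a line. The second uses Erdős's parabola modulo a prime [18], which packs many points into a small square with no three collinear.

*Theorem 3: There is a constant $c=c(\eta)>0$ for which the following holds. Consider either of two cases.*

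*i) $A(v)\le1-\eta$, the set $S$ consists of $d$ consecutive grid points in direction $v$, and $\Omega=d$.*

*ii) $N_1=N_2=N$, $\rho\ge1/(1-\eta)$, $d\ge2$, $N\ge d\rho$, and $\Omega=d\rho$. Here $S$ is a suitable set of at most $(d\rho)^2$ grid points, with at most $d$ on every line.*

*If $\Omega\ge1/c$, then $\sigma_{\min}(\mathbf\Psi_S)\le e^{-c\Omega}$, and the conclusion of Lemma 5 holds for every $0<\alpha\le\sigma e^{c\Omega}$.*

*Proof:* It suffices to establish (22) with $|S|\epsilon$ exponentially small in $\Omega$.

*Case i).* Write $S=\{p+iv:0\le i<d\}$. As $a$ ranges over $\mathcal A$, the numbers $a\cdot v/G$ lie in an interval of length at most $1-\eta$. Let $\theta$ be its midpoint, and put

$$\mathbf b(p+iv)=(-1)^i\binom{d-1}i\omega(-i\theta).$$

For each $a\in\mathcal A$,

$$\Big|\sum_s\mathbf b(s)\omega(a\cdot s/G)\Big|=\big|1-\omega(a\cdot v/G-\theta)\big|^{d-1}\le\big(2\cos(\pi\eta/2)\big)^{d-1}.$$

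Since $\|\mathbf b\|_\infty\ge2^{d-1}/d$, we can take $\epsilon=d\cos^{d-1}(\pi\eta/2)$.

*Case ii).* If $\rho\le1000$, use case i) with $v=(1,0)$. Otherwise $Y=10^{-6}d\rho^2\ge d\ge2$. By Bertrand's postulate there is a prime $r\in(Y/2,Y]$. Note that $d/2<r\le G$. Let

$$S=\big\{\big(i,\,(i^2+l)\bmod r\big):0\le i<r,\ 0\le l<\lfloor d/2\rfloor\big\}.\tag{23}$$

A line through two integer points has an equation $u\cdot X=u_0$ with $u_0$ an integer and $u_1,u_2$ coprime integers. Its reduction modulo $r$ is a line, which meets each parabola in at most two points. Hence every line contains at most $d$ points of $S$. Also $rd/3\le|S|\le(d\rho)^2$.

Let $n=\lfloor\sqrt{|S|}\rfloor$. Then

$$n\ge\sqrt{rd/12}\ge d\rho/5000.$$

The polynomials of degree less than $n$ form a space of dimension $n(n+1)/2<|S|$. There is therefore a nonzero $\mathbf b$ on $S$ with $\sum_s\mathbf b(s)P(s)=0$ for all such polynomials $P$.

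For $a\in\mathcal A$ and $s\in S$, we have $|2\pi a\cdot s/G|\le4\pi r/\rho$. Subtracting the Taylor polynomial of degree $n-1$ from the exponential gives

$$\|\mathbf\Psi\mathbf b\|_2\le\|\mathbf b\|_1\left(\frac{4\pi er}{\rho n}\right)^n\le\|\mathbf b\|_1\big(4\pi e\sqrt{12}\cdot10^{-3}\big)^n\le|S|e^{-2n}\|\mathbf b\|_\infty.$$

Since $|S|\le(n+1)^2$, the proof is complete. □

Three remarks clarify the scope of these results.

1) Under the assumptions of case ii), with $N\ge K$ and $d\rho\ge1/c$, Theorems 1 and 3 give
$$c\,d\rho\ \le\ \max_{S\in\mathcal S_d}\ \ln\frac1{\sigma_{\min}(\mathbf\Psi_S)}\ \le\ Cd\rho\ln^\kappa(2d\rho).\tag{24}$$
The same two exponents bound the gain-to-noise ratio needed for support identification, apart from a factor of order $\sqrt{\ln G}$ in the upper bound.

2) A line with $A(v)\ge1+\eta$ is not counted in $\mathcal S_d$ at all, whereas a line with $A(v)\le1-\eta$ can cause exponential instability by itself. The critical grid size for direction $v$ is thus $G=|v_1|N_{\rm T}+|v_2|N_{\rm R}$.

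3) Theorem 1 depends on the grid. An arbitrarily small off-grid perturbation of case i) leaves no three paths collinear, and by continuity it remains ill-conditioned.

## VI. Channels With Distinct Angles

We say that a support has *distinct angles* if no two paths share an AoD grid point and no two share an AoA grid point. Adjacent grid points are allowed.

*Corollary 1: Consider channels with distinct angles. There are positive constants $C_\eta$ and $c_\eta$ with the following properties.*

*i) If $G\le(N_{\rm T}+N_{\rm R})/(1+\eta)$, $N\ge C_\eta$, and $|\mathbf x|_{\min}\ge C_\eta\tau$, then the conclusions of Theorem 2 hold for every $L\le G$.*

*ii) If $G\ge(N_{\rm T}+N_{\rm R})/(1-\eta)$ and $1/c_\eta\le L<G$, then no estimator identifies, with probability at least $3/4$, the support of every on-grid $L$-path channel with $|\mathbf x|_{\min}\ge\sigma e^{c_\eta L}$.*

*Proof:* In i), every direction with two nonzero coordinates has $A(v)\ge1+\eta$. Only the axes are unresolved, so the support belongs to $\mathcal S_1$. Moreover $N\ge N_1+N_2-G\ge\eta G$, so $\rho\le1/\eta$. Hence $K$ is bounded in terms of $\eta$, and Theorem 2 applies.

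For ii), apply case i) of Theorem 3 to $L+1$ consecutive points in direction $(1,1)$. □

For this class we can also give bounds with explicit constants, including one for the OMP algorithm of [1]. Write $\mathbf\Psi=\mathbf\Psi_1\otimes\mathbf\Psi_2$, where $\mathbf\Psi_l$ is the $N_l\times G$ factor with unit-norm columns. Let $\mu_l$ be the coherence of $\mathbf\Psi_l$, and put

$$\chi=\sqrt{(G/N_1-1)(G/N_2-1)}.$$

Part i) below is a quantitative form, for this dictionary, of the Khatri–Rao rank inequality [19]. Part ii) uses the cumulative coherence argument of [2].

*Theorem 4: Let $S=\operatorname{supp}\mathbf x$ have distinct angles.*

*i) If $G\le N_1+N_2$, then*

$$\sigma_{\min}^2(\mathbf\Psi_S)\ge\frac{G(N_1+N_2-G)}{N_1N_2},\tag{25}$$

*with equality when $S$ is the full diagonal of $\Gamma$.*

*ii) If $\tau$ satisfies (18) and*

$$(1-2\chi-\mu_1-\mu_2)\,|\mathbf x|_{\min}>2\tau,\tag{26}$$

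*then OMP selects exactly $S$ in its first $L$ iterations with probability at least $1-G^{-2\beta}$.*

*Proof:* The matrix $\mathbf\Pi_l=(N_l/G)\mathbf\Psi_l^H\mathbf\Psi_l$ is a projector with diagonal entries $N_l/G$. Since the angles are distinct, the principal submatrix of $\mathbf\Pi$ on $S$ is the entrywise product $(\mathbf I-\mathbf U_1)\circ(\mathbf I-\mathbf U_2)$, where $\mathbf U_l$ is a principal submatrix of $\mathbf I-\mathbf\Pi_l$, up to reordering. This product equals

$$\left(\frac{N_1+N_2}G-1\right)\mathbf I+\mathbf U_1\circ\mathbf U_2.$$

The last term is positive semidefinite by the Schur product theorem. Multiplication by $G^2/(N_1N_2)$ gives (25).

For the full diagonal, $\mathbf\Psi_S^H\mathbf\Psi_S$ is circulant. Its eigenvalues are $G/(N_1N_2)$ times the numbers of $a\in\mathcal A$ with a prescribed value of $a_1+a_2$ modulo $G$. The value $G-1$ occurs $N_1+N_2-G$ times, which proves equality.

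For ii), the identity $\mathbf\Pi_l^2=\mathbf\Pi_l$ shows that the squared off-diagonal magnitudes in a row of $\mathbf\Psi_l^H\mathbf\Psi_l$ sum to $G/N_l-1$. Fix a grid point $p$. By the Cauchy–Schwarz inequality and the distinctness of the angles, the paths that differ from $p$ in both coordinates have total absolute correlation at most $\chi$ with column $p$. If $p\notin S$, the at most two other paths contribute at most $\mu_1+\mu_2$.

Assume (19), and suppose that OMP has so far selected a proper subset of $S$, with LS coefficients $\hat{\mathbf x}$. Then $E=\|\mathbf x-\hat{\mathbf x}\|_\infty\ge|\mathbf x|_{\min}$. At an index attaining $E$, the residual correlation has magnitude at least $(1-\chi)E-\tau$. Outside $S$, it has magnitude at most $(\chi+\mu_1+\mu_2)E+\tau$. By (26), the next index lies in $S$. It is new, because selected columns are orthogonal to the residual. □

The off-diagonal entries of $\mathbf I-\mathbf\Pi_l$ have magnitude at most $1-N_l/G$, so $\mu_l\le G/N_l-1$. For equal arrays, the factor in (26) is therefore positive whenever $G<5N/4$.

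*Example 1:* Let $N_{\rm T}=N_{\rm R}=32$. At $G=40$ we have $\mu_1=\mu_2\approx0.234$ and $\chi=0.25$. The coherence condition of [1] allows only $L\le2$, whereas (26) covers any number of paths with distinct angles and sufficiently large gains. At $G=56$, (25) gives $\sigma_{\min}^2\ge0.4375$ for every support with distinct angles. At $G=64$, the columns on the full diagonal are linearly dependent.

## VII. Conclusion

We have bounded how far support identification guarantees on the angle grid of [1] can be extended. With full training and sufficiently large arrays, the dependence on the number of paths can be replaced by a dependence on the number $d$ of collinear paths. In the regime of (24), the worst-case exponent is $d\rho$ up to logarithmic factors. For paths with distinct angles, $L$-independent identification has a sharp threshold at $G=N_{\rm T}+N_{\rm R}$.

The constants in Theorems 1 and 2 are too large to cover the array sizes simulated in [1]. As in [1], the quantization error is treated as a perturbation, and it must be small compared with the weakest gain. Further work includes removing the logarithmic factor in (24), finding the exact threshold of unmodified OMP for distinct angles, and extending the guarantees to partial training and planar arrays.
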